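# A PRIMAL PROOF OF THE ERROR BOUND FOR CONTINUOUS-TIME QUADRATIC FRACTIONAL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lur, Ho, Lu and Wen gave an a priori error bound for step-function solutions of a class of continuous-time quadratic fractional programming problems. In this class the numerator is concave, the denominator is positive and convex, the coefficients of the objective are Lipschitz continuous, and the constraints have constant nonnegative matrices and a continuous nonnegative right-hand side. We give a short proof of their theorem, with the same constants once a misprint is corrected. No dual problem is used: we average a feasible solution over the grid and pass to a maximal discrete feasible solution below the average. The proof also removes one restriction on the mesh and halves the a priori bound on the objective error.

*2010 Mathematics Subject Classification*: 90C20, 90C32, 90C48.

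*Key words and phrases*: Continuous-time fractional programming, Discretization, Error bound, Gronwall inequality.

## 1. INTRODUCTION

This article concerns the *continuous-time quadratic fractional programming problem* (CQFP), in which a ratio of quadratic integral functionals is maximized under linear Volterra constraints. The constraints come from Bellman's bottleneck problem [1], whose duality theory was developed by Tyndall [10] and Levinson [7]. Wen, Lur and Lu [12] obtained discretization error bounds for quadratic objectives, and Wen [11] did so for linear fractional objectives. Wu [13] later studied duality for the parametric form of the linear fractional problem.

Lur, Ho, Lu and Wen [8] combined the methods of [11, 12] to treat (CQFP). Their main result, [8, Theorem 5.1], encloses the optimal value between the zeros of two computable functions and gives an explicit error bound for the associated step function. Its proof passes through a continuous dual problem, an auxiliary pair of discrete primal and dual problems, bounds for discrete multipliers, and a correction that turns those multipliers into a continuous dual solution. Several of these steps are adapted from [12]. We know of no other proof of the theorem.

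We replace this whole chain by one observation, Lemma 3.1. Given a feasible solution, take its cell averages, and then take a maximal discrete feasible solution below them. Any coordinate that falls short of its average is blocked by a tight constraint, so the shortfall satisfies a Gronwall inequality. One use of concavity then bounds the loss in the objective. The resulting Theorem 5.1 holds under the hypotheses of [8], recalled in Section 2, and contains [8, Theorem 5.1] with the misprint described in Remark 5.2 corrected. No result of [8] or [12] is used in the proof.

Several ingredients are known. The discretization, the bound functions and their constants are those of [8], and the parametric reformulation is that of Dinkelbach [4]. Bounding feasible solutions by Gronwall's inequality goes back at least to [7]. Cell averaging is standard; see Shindin and Weiss [9, Proposition 4.1] for continuous linear programs and de Frutos and Novo [3] for optimal control. Blocking by a tight constraint is familiar from the bottleneck argument for max-min fair flows [2]. Lemma 3.1 may be viewed as a mesh-independent error bound of Hoffman's type [6]. Our contribution is to show that averaging and maximality together give the constants of [8] directly.

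Section 2 states the problem and bounds its feasible solutions. Section 3 contains the discretization estimate, and Section 4 introduces the bound functions. The main theorem is proved in Section 5, and weak-star convergence in Section 6. Section 7 concludes.

## 2. THE PARAMETRIC PROBLEMS

Vector inequalities are componentwise, and $|v|=\sum_j|v_j|$. Fix $T>0$, $\mu\ge0$ and $\xi>0$. We assume throughout that:

- $B$ and $K$ are constant nonnegative $p\times q$ matrices, and no column of $B$ is zero;
- $g:[0,T]\to\mathbb R_+^p$ is continuous;
- $D(t)=[d_{ij}(t)]$ and $E(t)=[e_{ij}(t)]$ are symmetric $q\times q$ matrices, negative and positive semi-definite respectively;
- $f(t)\in\mathbb R^q$ and $h(t)\in\mathbb R_+^q$, and all entries of $f,h,D,E$ are Lipschitz continuous on $[0,T]$ with a common constant $c_3$.

Let $X$ be the set of bounded measurable functions $x:[0,T]\to\mathbb R_+^q$ such that
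$$Bx(t)\le g(t)+\int_0^tKx(s)\,ds\qquad(0\le t\le T).\tag{1}$$
If nonnegativity and (1) hold only almost everywhere, setting $x=0$ on a null set makes them hold everywhere. Put
$$P(x)=\mu+\int_0^T\big(\tfrac12x^\top Dx+f^\top x\big)dt,\qquad Q(x)=\xi+\int_0^T\big(\tfrac12x^\top Ex+h^\top x\big)dt.$$
Then $Q\ge\xi$ on $X$. The problem is
$$\text{(CQFP)}\qquad\text{maximize }\ \varphi(x)=P(x)/Q(x)\quad\text{subject to }\ x\in X,$$
and we write $\lambda^*=\sup_X\varphi$. For $\lambda\ge0$, the parametric problem $(\mathrm{CQP}_\lambda)$ is to maximize over $X$ the concave functional
$$\Phi_\lambda(x)=P(x)-\lambda Q(x)=Q(x)\big(\varphi(x)-\lambda\big).\tag{2}$$
Its value is $\mathcal F(\lambda)=\sup_X\Phi_\lambda$.

We keep the notation of [8] for the constants:
$$\sigma=\min\{B_{ij}:B_{ij}>0\},\qquad \nu=\max_j\sum_iK_{ij},\qquad \zeta=\max_{i,t}g_i(t),$$
$$\rho=\max_j\frac{\max\{1,\sum_iK_{ij}\}}{\sum_iB_{ij}},\qquad M_1=\frac{q\zeta}{\sigma}e^{q\nu T/\sigma},\qquad c_4=\int_0^T\rho e^{\rho(T-t)}|g(t)|\,dt,$$
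$$c_1=\max_{j,t}\max\Big\{f_j(t)-\frac\mu\xi h_j(t),\,0\Big\},\qquad c_2=c_1M_1T.$$

We use Gronwall's inequality in the following form. If $u,v$ are bounded and measurable, $c\ge0$, and $u(t)\le v(t)+c\int_0^tu$ on $[0,T]$, then
$$\int_0^tu(s)\,ds\le\int_0^te^{c(t-s)}v(s)\,ds.\tag{3}$$
Indeed, the derivative of $e^{-ct}\int_0^tu$ is at most $e^{-ct}v(t)$ almost everywhere. For constant $v$ it follows that $u(t)\le ve^{ct}$.

**Lemma 2.1.** *Every $x\in X$ satisfies*
$$|x(t)|\le M_1\quad(0\le t\le T),\qquad\int_0^T|x|\,dt\le c_4,\qquad\int_0^T|Kx|\,dt\le c_4.$$

*Proof.* For each $j$, a row of (1) with $B_{ij}>0$ gives $\sigma x_j(t)\le\zeta+\nu\int_0^t|x|$. Summing over $j$ and applying Gronwall's inequality proves the first bound.

Next put $u=\rho|Bx|$. The definition of $\rho$ gives $|x|\le u$ and $|Kx|\le u$. Summing the rows of (1) therefore gives $u(t)\le\rho|g(t)|+\rho\int_0^tu$. By (3), $\int_0^Tu\le c_4$. ∎

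For $\lambda\ge\mu/\xi$, the matrix $D-\lambda E$ is negative semi-definite and each component of $f-\lambda h$ is at most $c_1$. Hence
$$\Phi_\lambda(x)\le\mu+c_2-\lambda\xi\qquad(x\in X,\ \lambda\ge\mu/\xi).\tag{4}$$
Taking $\lambda=(\mu+c_2)/\xi$ in (4), and noting that $0\in X$, we get
$$\mu/\xi\le\lambda^*\le(\mu+c_2)/\xi.\tag{5}$$

## 3. APPROXIMATION OF THE PARAMETRIC PROBLEMS

Fix $n\in\mathbb N$ and let $\delta=T/n$. Put $I_l=[(l-1)\delta,l\delta)$ for $l=1,\dots,n$, adding the point $T$ to $I_n$. Let $b_l$ be the componentwise infimum of $g$ on $I_l$, and let $\bar\epsilon_n$ be the largest oscillation of a component of $g$ on one of these intervals. By uniform continuity, $\bar\epsilon_n\to0$.

Let $X_n$ be the set of step functions $y$ whose values $y_l\in\mathbb R_+^q$ on $I_l$ satisfy
$$By_l\le b_l+\delta\sum_{r<l}Ky_r\qquad(l=1,\dots,n).\tag{6}$$
Since $K\ge0$, we have $0\in X_n\subset X$. By Lemma 2.1, $X_n$ is a compact polytope. Hence the finite-dimensional concave quadratic program
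$$(\Psi\mathrm Q_n^{(\lambda)})\qquad L_n(\lambda)=\max_{y\in X_n}\Phi_\lambda(y)$$
has an optimal solution. This is the program of the same name in [8], with each vector identified with its step function (its "natural solution"). Define
$$\gamma_n=\frac{T}{n\sigma}\,e^{\nu T/\sigma}\Big[p\,\bar\epsilon_n\,(n+e^{\rho T}-1)+c_4\Big].\tag{7}$$
Clearly $\gamma_n\to0$.

**Lemma 3.1.** *Let $x\in X$, and let $\bar x$ be the step function whose value $\bar x_l$ on $I_l$ is the mean of $x$ over $I_l$. There is $y\in X_n$ such that*
$$y\le\bar x\qquad\text{and}\qquad\int_0^T|\bar x-y|\,dt\le\gamma_n.$$

*Proof.* For $t\in I_l$, enlarge the integral in (1) to $[0,l\delta]$. Averaging over $I_l$ then gives
$$B\bar x_l\le b_l+\bar\epsilon_n\mathbf 1+\delta\sum_{r\le l}K\bar x_r,\tag{8}$$
where $\mathbf 1=(1,\dots,1)^\top$. Choose $y$ to maximize $\sum_l|y_l|$ on the nonempty compact set $\{y\in X_n:y\le\bar x\}$, and put $z=\bar x-y\ge0$.

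Fix $l$, and let $A$ be the set of rows in which (6) is an equality for this $l$. If $(z_l)_j>0$, then $B_{ij}>0$ for some $i\in A$. Otherwise $(y_l)_j$ could be increased slightly: the tight rows at step $l$ and all earlier constraints would be unchanged, and later constraints would only be relaxed, because $K\ge0$. Consequently
$$\sigma|z_l|\le\sum_{i\in A}(Bz_l)_i.$$
For $i\in A$, subtracting the equality in (6) from (8) gives
$$(Bz_l)_i\le\bar\epsilon_n+\delta(K\bar x_l)_i+\delta\sum_{r<l}(Kz_r)_i.$$
The right-hand side is nonnegative for every $i$, so we may bound its sum over $A$ by its sum over all rows. Thus, for every $t$,
$$\sigma|z(t)|\le p\bar\epsilon_n+\delta|K\bar x(t)|+\nu\int_0^t|z|\,ds.$$
By nonnegativity and Lemma 2.1, $\int_0^T|K\bar x|=\int_0^T|Kx|\le c_4$. Now (3) yields
$$\int_0^T|z|\,dt\le\frac{e^{\nu T/\sigma}}{\sigma}\big(pT\bar\epsilon_n+\delta c_4\big)\le\gamma_n.\qquad∎$$

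Fix any $\eta^\circ\ge(\mu+c_2)/\xi$. Let $\alpha_d=\max_{i,j,t}d_{ij}(t)$ and $\alpha_e=\min_{i,j,t}e_{ij}(t)$, and put
$$\tilde\pi_e=\max\{0,\ \alpha_d-\alpha_e\mu/\xi,\ \alpha_d-\alpha_e\eta^\circ\}.$$
For $\mu/\xi\le\lambda\le\eta^\circ$, every entry of $D(t)-\lambda E(t)$ is at most $\tilde\pi_e$. Finally, set
$$d=c_3c_4(1+M_1)T,\qquad r_n=M_1\gamma_n,\qquad s_n=c_1\gamma_n,$$
$$\Delta_n(\lambda)=\frac dn(1+\lambda)+\tilde\pi_er_n+s_n.$$

**Proposition 3.1.** *If $\mu/\xi\le\lambda\le\eta^\circ$, then $0\le\mathcal F(\lambda)-L_n(\lambda)\le\Delta_n(\lambda)$.*

*Proof.* The first inequality holds because $X_n\subset X$. For the second, let $x\in X$, take $\bar x$ and $y$ from Lemma 3.1, and put
$$v=(D-\lambda E)y+f-\lambda h.$$
Since $D-\lambda E$ is negative semi-definite,
$$\Phi_\lambda(x)-\Phi_\lambda(y)\le\int_0^Tv^\top(x-y)\,dt=\int_0^Tv^\top(x-\bar x)\,dt+\int_0^Tv^\top(\bar x-y)\,dt.\tag{9}$$

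On each $I_l$, the function $y$ is constant and $|y|\le M_1$. Each component of $v$ is therefore Lipschitz there with constant $c_3(1+\lambda)(1+M_1)$. As $x-\bar x$ has mean zero on $I_l$, we may subtract from $v$ its value at the midpoint of $I_l$. Since $\int_0^T|x-\bar x|\le2c_4$, the first integral on the right of (9) is at most
$$c_3(1+\lambda)(1+M_1)\cdot\frac\delta2\cdot2c_4=\frac dn(1+\lambda).$$

In the second integral, $\bar x-y\ge0$ and each component of $v$ is at most $\tilde\pi_eM_1+c_1$. So this integral is at most $(\tilde\pi_eM_1+c_1)\gamma_n=\tilde\pi_er_n+s_n$.

Thus $\Phi_\lambda(x)\le L_n(\lambda)+\Delta_n(\lambda)$, and we take the supremum over $x$. ∎

## 4. THE BOUND FUNCTIONS AND THEIR ZEROS

For $n>d/\xi$ and $\lambda\ge0$, define
$$U_n(\lambda)=L_n(\lambda)+\Delta_n(\lambda),\qquad\eta_n^U=\frac{\mu+c_2+d/n+\tilde\pi_er_n+s_n}{\xi-d/n}.$$

**Lemma 4.1.** *Let $n>d/\xi$. The function $L_n(\lambda)+\xi\lambda$ is nonincreasing. The functions $L_n$ and $U_n$ are continuous and strictly decreasing, and they have unique zeros $\lambda_n^L$ and $\lambda_n^U$, which satisfy*
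$$\mu/\xi\le\lambda_n^L\le\lambda_n^U\le\eta_n^U.$$

*Proof.* We have
$$L_n(\lambda)+\xi\lambda=\max_{y\in X_n}\{P(y)-\lambda(Q(y)-\xi)\},$$
and $Q-\xi$ is nonnegative and bounded on $X_n$. So this function is continuous and nonincreasing. Since $\xi>d/n$, both $L_n$ and $U_n$ are continuous and strictly decreasing.

Moreover $L_n\le U_n$, $L_n(\mu/\xi)\ge\Phi_{\mu/\xi}(0)=0$ and $\eta_n^U\ge\mu/\xi$. By (4),
$$U_n(\eta_n^U)\le\mu+c_2-\xi\eta_n^U+\Delta_n(\eta_n^U)=0.$$
The intermediate value theorem gives the zeros and their order. ∎

## 5. THE ERROR BOUND FOR (CQFP)

For $n>d/\xi$, let
$$\omega_n=\frac2\xi\Delta_n(\eta_n^U)=\frac2\xi\Big[\frac dn(1+\eta_n^U)+\tilde\pi_er_n+s_n\Big].$$
Since $r_n,s_n\to0$ and $\eta_n^U\to(\mu+c_2)/\xi$, we have $\omega_n\to0$.

**Theorem 5.1.** *Under the assumptions of Section 2, let $n>d/\xi$.*

(i) *We have $\lambda_n^L\le\lambda^*\le\lambda_n^U$ and*
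$$-\Delta_n(\lambda_n^U)\le\mathcal F(\lambda_n^U)\le0\le\mathcal F(\lambda_n^L)\le\Delta_n(\lambda_n^L).$$

(ii) *Let $\lambda_n^*\in[\lambda_n^L,\lambda_n^U]$, let $x^{(n)}$ be any optimal solution of $(\Psi\mathrm Q_n^{(\lambda_n^*)})$, and put*
$$Er(x^{(n)})=\lambda_n^U-\lambda_n^L+\frac{|\Phi_{\lambda_n^*}(x^{(n)})|}{Q(x^{(n)})}.$$
*Then $x^{(n)}$ is feasible for $(\mathrm{CQP}_{\lambda_n^*})$ and* (CQFP)*, and*
$$0\le\lambda^*-\varphi(x^{(n)})\le Er(x^{(n)})\le\omega_n.$$
*In particular, $Er(x^{(n)})\to0$ as $n\to\infty$. Moreover, $\lambda^*-\varphi(x^{(n)})\le\omega_n/2$.*

*Proof.* (i) Let $x\in X$ and suppose that $\lambda=\varphi(x)\ge\mu/\xi$. Then $\lambda\le\eta^\circ$ by (5), so Proposition 3.1 gives
$$0=\Phi_\lambda(x)\le\mathcal F(\lambda)\le U_n(\lambda).$$
Hence $\varphi(x)\le\lambda_n^U$, and this also holds when $\varphi(x)<\mu/\xi$. It follows that $\lambda^*\le\lambda_n^U$ and, by (2), that $\mathcal F(\lambda_n^U)\le0$. Since $X_n\subset X$, we also have $\mathcal F(\lambda_n^U)\ge L_n(\lambda_n^U)=-\Delta_n(\lambda_n^U)$.

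By (2), an optimal solution $y$ of $(\Psi\mathrm Q_n^{(\lambda_n^L)})$ has $\varphi(y)=\lambda_n^L$. Thus $\lambda_n^L\le\lambda^*\le\eta^\circ$, and Proposition 3.1 gives $0\le\mathcal F(\lambda_n^L)\le\Delta_n(\lambda_n^L)$.

(ii) Feasibility follows from $X_n\subset X$. For $\lambda\in[\lambda_n^L,\lambda_n^U]$, Lemma 4.1 gives $L_n(\lambda)\le0$ and $L_n(\lambda)+\xi\lambda\ge L_n(\lambda_n^U)+\xi\lambda_n^U$. Therefore
$$\lambda_n^U-\lambda+\frac{|L_n(\lambda)|}{\xi}\le\frac{\Delta_n(\lambda_n^U)}{\xi}\le\frac{\omega_n}2.\tag{10}$$
Since $\Phi_{\lambda_n^*}(x^{(n)})=L_n(\lambda_n^*)$, identity (2) and part (i) give
$$0\le\lambda^*-\varphi(x^{(n)})\le\lambda_n^U-\lambda_n^*+\frac{|L_n(\lambda_n^*)|}{Q(x^{(n)})}.$$
The last expression is at most $Er(x^{(n)})$. It is also at most $\omega_n/2$, by (10) and $Q\ge\xi$. Finally, (10) at $\lambda_n^L$ and at $\lambda_n^*$ bounds the two terms $\lambda_n^U-\lambda_n^L$ and $|L_n(\lambda_n^*)|/Q(x^{(n)})$ by $\omega_n/2$ each. Hence $Er(x^{(n)})\le\omega_n$. ∎

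**Remark 5.1.** The conclusions above contain (85), (87) and (89) of [8], and every $\eta^\circ$ allowed there is allowed here. In [8] they are stated for $n\ge N_e$. The definition of $N_e$ requires $N_e>d/\xi$ and, when $\alpha_e<0$, a further inequality. That inequality is not needed here, because we never apply Proposition 3.1 to the right of $\lambda^*$.

**Remark 5.2.** In our copy of [8], the definitions (69) and (70) of $r_n$ and $s_n$ have $p+\bar\epsilon_n(\cdots)$ where (7) has $p\,\bar\epsilon_n(\cdots)$. Formula (58) of [8] and the calculation following (71) show that the product is intended.

With the sum, the theorem would be false. Take $p=q=4$, $T=\xi=1$, $\mu=0$, $B=I$, $K=D=E=0$, $h=0$, $f=\mathbf 1$, $c_3=0$, $g_i(t)=\sin^2(100\pi t)$ and $n=100$. Then $\lambda^*=2$, $X_n=\{0\}$ and $\lambda_n^U=s_n$. As $c_4<7$, the sum would give $s_n=(4+99+e+c_4)/100<2$.

**Remark 5.3.** The discrete duality argument in [8, Section 3] relies on the assertion that the entrywise minimum of $D(t)-\lambda E(t)$ over a cell is negative semi-definite. This can fail. On $[0,1]$, take $E=0$ and $D(t)=-(1-t)uu^\top-t\,ww^\top$, where $u=(1,1,0)^\top$ and $w=(0,1,1)^\top$. The quadratic form of the entrywise minimum equals $1$ at $(1,-1,1)^\top$. These matrices do not occur in our proof.

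## 6. CONVERGENCE OF THE STEP FUNCTIONS

The convergence result [8, Theorem 6.1] follows by the usual semicontinuity argument.

**Theorem 6.1.** *Under the assumptions of Section 2, choose $x^{(n)}$ as in Theorem 5.1 for each $n>d/\xi$. This sequence has a weak-star convergent subsequence in $L^\infty([0,T],\mathbb R^q)$, and the limit of every such subsequence is an optimal solution of* (CQFP).

*Proof.* The sequence is bounded by Lemma 2.1, and $L^1$ is separable, so such a subsequence exists [5]. Let $x^*$ be its limit. The subsequence also converges weakly in $L^2$.

As a subset of $L^2$, the set $X$ is convex. It is also closed, since nonnegativity, (1) and the bound $M_1$ pass to the limit along an almost everywhere convergent subsequence. The functional $\Phi_{\lambda^*}$ is concave and continuous on $L^2$. Hence, for each $\varepsilon>0$, the set $\{x\in X:\Phi_{\lambda^*}(x)\ge-\varepsilon\}$ is closed and convex, and therefore weakly closed.

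Since $Q$ is bounded on $X$, Theorem 5.1 gives
$$\Phi_{\lambda^*}(x^{(n)})=Q(x^{(n)})\big(\varphi(x^{(n)})-\lambda^*\big)\to0.$$
So $x^*$ belongs to each of these sets. Thus $x^*\in X$ and $\Phi_{\lambda^*}(x^*)\ge0$, which means that $\varphi(x^*)=\lambda^*$. ∎

## 7. CONCLUSIONS

Under the assumptions of Section 2, the error bound of [8] follows from averaging, a maximal choice in a polytope, Gronwall's inequality and concavity. Neither duality nor the existence of a continuous-time optimizer is needed to prove it. The computational procedure of [8] applies unchanged, and to reach an objective error of at most $\varepsilon$ it suffices to choose $n>d/\xi$ with $\omega_n\le2\varepsilon$.
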